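# Curvature and the Worst-Case Probability of Misclassification

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Theory · 3 Results · 4 Examples · 5 Conclusions

## Abstract

A classifier with a nearly flat decision boundary is expected to tolerate random noise. A known bound makes this precise using the tube formula, but it contains the unknown area of the boundary and a factor that grows exponentially with the dimension. We remove both. Suppose that the boundary is at distance at least $\delta$ from a datapoint, and that its principal curvatures inside the noise ball of radius $\sigma$ are at most $\lambda$ in absolute value. Nothing is assumed about the number of its sheets or the gaps between them. We show that the worst-case probability of misclassification has a sharp threshold at $\lambda=2\delta/(\sigma^2+\delta^2)$. Below the threshold, it is twice the probability of leaving a ball of radius $1/\lambda$, up to an explicit, exponentially small error. From the threshold onwards it tends to one. We also treat random noise followed by an adversarial attack.

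## 1 Introduction

A small, carefully chosen change to an input can alter the decision of a neural network, while a much larger random change often does not. The usual explanation is that the decision boundary has low curvature. How much protection does low curvature give on its own?

Our starting point is the report [13]. Let $X$ be uniform in a ball $B_\sigma\subset\mathbb R^d$ around a datapoint whose distance to the boundary is $\delta$. Using the tube estimate of Lotz [11], Theorem 3.6 of [13] states that

$$\mathbb P\{X\text{ is misclassified}\}\le \frac{\operatorname{vol}(\mathcal M')}{\operatorname{vol}B_\sigma}\cdot\frac{(1+\lambda^*(\sigma-\delta))^d-1}{\lambda^* d}.\tag{1.1}$$

Here $\mathcal M'$ is the nearby part of the boundary and $\lambda^*$ bounds its principal curvatures. As noted in [13, Remark 4.1], the area $\operatorname{vol}(\mathcal M')$ is hard to compute. The curvature does not control it, since a boundary may have any number of flat sheets.

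Other bounds avoid the area by assuming more.

- Fawzi, Moosavi-Dezfooli and Frossard [4] obtained the closest result. Their curvature is a global quantity: it is at most $\kappa$ if a ball of radius $1/\kappa$ fits inside each class at every boundary point. Two parallel hyperplanes at distance $2\delta$ have $\kappa=1/\delta$, whereas their theorem on random noise needs $\kappa=O(1/(\delta d))$.
- Franceschi, Fawzi and Fawzi [6] assume that the two classes are locally separated by a thin slab.
- Lezeau and Lotz [10] bound tube volumes using the Pfaffian format of the network. Their bounds depend on the architecture, and do not use the curvature or the margin.

We will use only a pointwise curvature bound inside the noise ball. Let $\Psi$ be the probability that $X$ leaves a ball of radius $1/\lambda$ which contains the datapoint at depth $\delta$. Our main result, Theorem 3.4, says that for $\lambda\le 2\delta/(\sigma^2+\delta^2)$,

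$$\mathbb P\{X\text{ is misclassified}\}\le 2\Psi+3d^2e^{T\sqrt d}(1+T^2)^{-d/2},\qquad T=\frac{1-\lambda\sigma}{\sqrt3\,(1+7\lambda\sigma)}.$$

The term $2\Psi$ is attained, and for larger $\lambda$ the worst-case probability tends to one. The difficulty is that arbitrarily many sheets may be visible from the datapoint, so a union bound over sheets fails. We will show that all but two of them have an exponentially small total effect.

The proof borrows three ideas. Comparing a decision boundary with a tangent ball is the method of [4]. The obstruction given by three disjoint balls, with its constant $2/\sqrt3$, goes back to Lagunov [9]; see also Howard [8]. Enlarging the members of a packing while controlling their overlap is the method of Blichfeldt [1] and Rankin [12]. We combine the last two with spherical isoperimetry, which lets us handle sets of unknown shape and of all sizes at once.

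## 2 Theory

This section fixes the setting and collects the geometric tools.

### 2.1 Preliminaries

Throughout, $d\ge3$, the datapoint is the origin, $B_r$ is the open ball of radius $r$ around it, and $X$ is uniform in $B_\sigma$. A classifier is a continuous function $g:\mathbb R^d\to\mathbb R$ with $g(0)>0$. Its decision boundary is $\Sigma=g^{-1}(0)$, and a point $y$ is misclassified if $g(y)\le0$. For a network with scores $f_1,\dots,f_L$ and predicted class $k$, one applies the upper bounds below to each $g=f_k-f_j$ and adds them.

**Definition 2.1 (Admissible classifier).** We call $g$ *$(\delta,\lambda,\rho)$-admissible* if $\operatorname{dist}(0,\Sigma)\ge\delta$ and $\Sigma\cap B_\rho$ is a smooth embedded hypersurface, possibly empty, with all principal curvatures in $[-\lambda,\lambda]$. For $0<\delta<\sigma$, set

$$W_d(\sigma,\delta,\lambda)=\sup\big\{\mathbb P\{g(X)\le0\}: g\text{ is }(\delta,\lambda,\sigma)\text{-admissible}\big\}.$$

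In (1.1), $\lambda^*$ is the largest value of $\|\nabla^2g\|_{\rm op}/|\nabla g|$ on $\mathcal M'$. We read that bound with $\mathcal M'\supseteq\Sigma\cap B_\sigma$, which holds for the natural choice $\mathcal M'=\Sigma\cap B_{2\sigma-\delta}$. The classifier is then $(\delta,\lambda^*,\sigma)$-admissible.

**Definition 2.2 (The comparison ball).** For $\lambda h<1$ and $\lambda r<1$, let

$$b_\lambda(h,r)=\frac{2h-\lambda(r^2+h^2)}{2(1-\lambda h)}.$$

For $0<\delta<\sigma$ and $\lambda\sigma<1$, define

$$\Psi_d(\sigma,\delta,\lambda)=\mathbb P\{X_1\ge b_\lambda(\delta,|X|)\},\qquad \delta_\lambda=b_\lambda(\delta,\sigma)=\delta-\frac{\lambda(\sigma^2-\delta^2)}{2(1-\lambda\delta)},\qquad \lambda_c=\frac{2\delta}{\sigma^2+\delta^2}.$$

For a unit vector $e$, the inequality $\langle y,e\rangle<b_\lambda(h,|y|)$ says that $y$ lies in the open ball with radius $1/\lambda$ and centre $-(1/\lambda-h)e$. For $\lambda=0$ this ball becomes a half-space. The function $b_\lambda$ is nonincreasing in $r$. It is increasing in $h$, because

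$$\partial_hb_\lambda=\frac12+\frac{1-\lambda^2r^2}{2(1-\lambda h)^2}.$$

Note that $\lambda_c\sigma<1$, and that $\delta_\lambda\ge0$ exactly when $\lambda\le\lambda_c$. Finally, for $0\le t<1$ we write

$$T(t)=\frac{1-t}{\sqrt3\,(1+7t)},\qquad R_d(t)=3d^2e^{T(t)\sqrt d}\,\big(1+T(t)^2\big)^{-d/2}.$$

### 2.2 Sheets of the decision boundary

In this subsection $g$ is $(\delta,\lambda,\rho)$-admissible and $0<\lambda\rho<1$. A *sheet* $M$ is a connected component of $\Sigma\cap B_\rho$. It is closed in the simply connected manifold $B_\rho$. Hence $B_\rho\setminus M$ has exactly two components, each with boundary $M$ [7, Ch. 4, §4].

The *region* $E$ of the sheet is the union of $M$ and the component that does not contain $0$. Let $n$ be the unit normal pointing into $E$. Choose a point $z=he$ of $M$ closest to $0$, with $|e|=1$. Then $h\ge\delta$, the ball $B_h$ misses $E$, and $n(z)=e$. For $x\in M$, let $D^\pm(x)$ be the open ball with radius $1/\lambda$ and centre $x\pm n(x)/\lambda$.

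The next lemma is a comparison result of a classical kind; compare [8] for (a) and [2] for (b). We include a proof because a sheet is not a complete manifold.

**Lemma 2.3 (Tangent balls).** *For every $x\in M$ the following hold.*

*(a) $D^-(x)\cap E=\emptyset$ and $\overline{D^+(x)}\cap B_\rho\subset E$.*

*(b) $|\langle x,n(x)\rangle-h|\le\lambda(|x|^2-h^2)/2$.*

*(c) Every $y\in E$ satisfies $\langle y,e\rangle\ge b_\lambda(h,|y|)$. For $h<r<\rho$, the region $E$ contains the closed cap of $\partial B_r$ with centre $re$ and angular radius $\theta$, where*

$$\cos\theta=\frac{2h+\lambda(r^2+h^2)}{2r(1+\lambda h)}.\tag{2.1}$$

*Proof.* Rescale so that $\lambda=1$ and $\rho<1$. A unit-speed geodesic $\gamma$ of $M$ has $|\gamma''|\le1$. If it were defined on $[0,\pi]$, integrating $\langle\gamma'(t),\gamma'(\pi/2)\rangle\ge\cos(t-\pi/2)$ would give $|\gamma(\pi)-\gamma(0)|\ge2>2\rho$. So every geodesic segment has length less than $\pi$. Moreover $(|\gamma|^2/2)''\ge1-\rho>0$, so $|\gamma|$ is largest at an endpoint.

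We claim that $\exp_x$ maps its domain onto $M$. By the Gauss equation, the sectional curvature is at most $1$. By Rauch's theorem [3, Ch. 10], a geodesic shorter than $\pi$ therefore has no conjugate points, and the image of $\exp_x$ is open.

Now suppose that $\exp_xv_k\to y\in M$. Since $|v_k|<\pi$, we may assume that $v_k\to v$. The corresponding segments all lie in one compact set $M\cap\overline{B_r}$ with $r<\rho$. Hence the geodesic with initial velocity $v$ exists up to time $1$ and ends at $y$. The image is thus also closed, and the claim follows.

Join $x$ to any $y\in M$ by a unit-speed geodesic $\gamma$. Put $c=x\pm n(x)$ and $w=(|\gamma-c|^2-1)/2$. Then $w(0)=w'(0)=0$ and

$$w''=1+\langle\gamma-c,\gamma''\rangle\ge1-|\gamma-c|\ge-w.$$

For $t<\pi$ we get $w(t)=\int_0^t\sin(t-s)\,(w''+w)(s)\,ds\ge0$. So both balls $D^\pm(x)$ miss $M$. Their intersections with $B_\rho$ are convex and contain $x\pm tn(x)$ for small $t>0$, which proves (a).

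Since $z\notin D^-(x)$, we have $|x-n(x)|\ge1-h$. Since $B_h$ misses $D^+(x)$, we have $|x+n(x)|\ge1+h$. Squaring these inequalities gives (b). Part (c) is (a) written out at $x=z$. □

**Lemma 2.4.** *The regions of two distinct sheets are disjoint or nested.*

*Proof.* Let the sheets be $M,M'$, with regions $E,E'$. The connected set $M'$ lies in the interior of $E$ or outside $E$. In the first case $B_\rho\setminus E$ is connected, contains $0$ and misses $M'$, so $E'\subset E$. The same holds with the roles reversed. In the remaining case each sheet is outside the other region. Then $E'$ is connected, misses $M$ and has a point outside $E$, so it misses $E$. □

For $r<\rho$, compactness shows that only finitely many sheets meet $B_r$. Among their regions, we call those that are maximal under inclusion the *visible regions in $B_r$*. They are pairwise disjoint and cover $\Sigma\cap B_r$.

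### 2.3 Spherical caps and their neighbourhoods

Let $S$ be the unit sphere, with angular distance and uniform probability measure $\mu$. A cap of radius $\psi$ has measure

$$\operatorname{cap}(\psi)=\int_0^\psi\sin^{d-2}t\,dt\Big/\int_0^\pi\sin^{d-2}t\,dt.$$

**Lemma 2.5.** *For $0<\psi\le\psi'\le\pi/2$,*

$$\frac{\operatorname{cap}(\psi)}{\operatorname{cap}(\psi')}\le\Big(\frac{\sin\psi}{\sin\psi'}\Big)^{d-1},\qquad \operatorname{cap}(\psi)\ge\frac12\Big(\frac{2\psi}{\pi}\Big)^{d-1},\qquad \operatorname{cap}(\psi)\ge\frac{\sin^{d-1}\psi}{\pi d}.$$

*Proof.* The substitution $\sin t=v\sin\psi$ shows that $\operatorname{cap}(\psi)/\sin^{d-1}\psi$ is proportional to $\int_0^1v^{d-2}(1-v^2\sin^2\psi)^{-1/2}dv$, which increases with $\psi$. The second inequality follows from $\sin(at)\ge a\sin t$ on $[0,\pi/2]$, with $a=2\psi/\pi$. For the third, insert a factor $\cos t$ in the numerator and bound the denominator by $\pi$. □

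**Theorem 2.6 (Lévy–Schmidt isoperimetric inequality; see [5]).** *Let $F\subset S$ be closed with $\mu(F)=\operatorname{cap}(\psi)>0$, and let $0<\tau\le\pi-\psi$. The set $F^\tau$ of points at distance less than $\tau$ from $F$ satisfies $\mu(F^\tau)\ge\operatorname{cap}(\psi+\tau)$.*

We also need the following standard packing estimate.

**Lemma 2.7 (Three caps).** *Suppose that three disjoint closed caps of radius $\alpha<\pi/2$ have their centres within distance $\eta\le\pi/2$ of a point $y\in S$. Then $\sin\eta>(2/\sqrt3)\sin\alpha$.*

*Proof.* The centres satisfy $|c_i-c_j|>2\sin\alpha$ and $|c_i-y\cos\eta|\le\sin\eta$. Therefore

$$12\sin^2\alpha<\sum_{i<j}|c_i-c_j|^2\le3\sum_i|c_i-y\cos\eta|^2\le9\sin^2\eta.\qquad\square$$

## 3 Results

We first prove a geometric estimate and then deduce the bounds on robustness.

### 3.1 Only two sheets matter

In this subsection $g$ is $(\delta,\lambda,\rho)$-admissible, with

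$$0<\delta<1<\rho,\qquad 0<\lambda\le\frac{2\delta}{\rho^2+\delta^2}.\tag{3.1}$$

In particular $\lambda\rho<1$. Let $E_1,\dots,E_N$ be the visible regions in $B_1$, with sheets $M_i$ and closest points $z_i=h_ie_i$, so that $\delta\le h_i<1$. Their traces $F_i=E_i\cap S$ are disjoint compact sets.

Define $\psi_i$ by $\mu(F_i)=\operatorname{cap}(\psi_i)$, and number the regions so that $\psi_1\ge\psi_2\ge\cdots$. By Lemma 2.3(c),

$$0<\psi_i\le\varphi_i<\pi/2,\qquad\text{where }\cos\varphi_i=b_\lambda(h_i,1).$$

**Lemma 3.1.** *Each ray from $0$ meets $M_i$ at most once, and*

$$E_i\cap B_1\subset\{ru:h_i\le r<1,\ u\in F_i\}.$$

*Every misclassified point of $B_1$ lies in some $E_i$.*

*Proof.* Lemma 2.3(b) gives $\langle x,n(x)\rangle\ge\delta-\lambda\rho^2/2>0$ on $M_i$. So a ray can only cross $M_i$ transversally and into $E_i$, and it then stays in $E_i$ until it leaves $B_\rho$. This proves the first two statements. If $y\in B_1$ and $g(y)\le0$, then the segment $[0,y]$ meets $\Sigma$. It therefore meets some $E_i$, and so $y\in E_i$. □

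The traces may be arbitrarily close to one another. The next lemma shows that three of them cannot be close to the same point. Write

$$T=T(\lambda),\qquad\beta=\arctan T\le\pi/6,\qquad q=\cos\beta=(1+T^2)^{-1/2}.$$

**Lemma 3.2.** *Let $0<\psi\le\pi/2-\beta$, and define $\tau>0$ by $\psi+\tau=\arcsin(q^{-1}\sin\psi)$. No point of $S$ belongs to three of the sets $F_j^\tau$ with $\psi_j\ge\psi$.*

*Proof.* Put $m=2\lambda/(1-\lambda)$, and define $\alpha\in(0,\psi)$ by

$$\cot\alpha=\frac{\cos\psi+m}{\sin\psi}.$$

*Step 1: inscribed caps.* Let $\psi_j\ge\psi$ and $x\in M_j\cap S$. Put $n=n(x)$ and $s=\langle x,n\rangle$. By Lemma 2.3(b),

$$0<s\le s_0:=h_j+\lambda(1-h_j^2)/2<1.$$

By Lemma 2.3(a), $F_j$ contains

$$\overline{D^+(x)}\cap S=\{y\in S:\langle y,n+\lambda x\rangle\ge s+\lambda\}.$$

This cap has $x$ on its rim, and its radius $\alpha_x$ satisfies $\cot\alpha_x=(s+\lambda)/\sqrt{1-s^2}$. The identity $(1-\lambda h_j)^2=1-2\lambda s_0+\lambda^2$ gives

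$$\cos\varphi_j=\frac{s_0-\lambda}{1-\lambda h_j},\qquad\sin\varphi_j=\frac{\sqrt{1-s_0^2}}{1-\lambda h_j}.$$

Since $\psi\le\varphi_j<\pi/2$, we obtain

$$\cot\alpha_x\le\frac{s_0+\lambda}{\sqrt{1-s_0^2}}=\frac{\cos\varphi_j+2\lambda/(1-\lambda h_j)}{\sin\varphi_j}\le\cot\alpha.$$

Thus $x$ lies in a closed cap of radius $\alpha$ contained in $F_j$.

*Step 2: the size of $\tau$.* We have

$$\sin\tau=\frac{\sin\psi}{q}\Big(\sqrt{1-\sin^2\psi}-\sqrt{q^2-\sin^2\psi}\Big)\le\frac{\sqrt{1-q^2}}{q}\sin\psi=T\sin\psi.$$

It follows that

$$\frac{\sin(\alpha+\tau)}{\sin\alpha}=\frac{\sin(\psi+\tau)}{\sin\psi}+m\frac{\sin\tau}{\sin\psi}\le\sqrt{1+T^2}+mT\le\frac2{\sqrt3}.\tag{3.2}$$

To check the last inequality, use the convexity of $\sqrt{1+T^2}$ on $[0,1/\sqrt3]$ to get

$$\frac2{\sqrt3}-\sqrt{1+T^2}\ge\Big(\frac2{\sqrt3}-1\Big)(1-\sqrt3\,T)=\frac{8(2-\sqrt3)\lambda}{\sqrt3(1+7\lambda)}\ge\frac{2\lambda}{\sqrt3(1+7\lambda)}=mT.$$

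*Step 3: no triple overlap.* Suppose that $y$ lies in three of the sets $F_j^\tau$. The open cap of radius $\tau$ around $y$ is connected and meets three disjoint traces. It therefore contains a boundary point of each of them, and this point lies in $M_j\cap S$. Step 1 gives three disjoint closed caps of radius $\alpha$ with centres within distance $\alpha+\tau\le\pi/2$ of $y$. By (3.2), this contradicts Lemma 2.7. □

**Proposition 3.3.** *Under (3.1), whatever the value of $N$,*

$$\sum_{i\ge3}d\,(1-h_i)\,\mu(F_i)\le R_d(\lambda).$$

*Proof.* We first show that

$$\mu(F_i)\le\frac2i\,e^{T\sqrt d}\,q^{d-1}\qquad(i\ge3).\tag{3.3}$$

Apply Lemma 3.2 with $\psi=\min\{\psi_i,\pi/2-\beta\}$. The sets $F_1^\tau,\dots,F_i^\tau$ cover each point at most twice, so Theorem 2.6 gives

$$i\operatorname{cap}(\psi_i+\tau)\le\sum_{j\le i}\mu(F_j^\tau)\le2.\tag{3.4}$$

If $\psi_i\le\pi/2-\beta$, then $\operatorname{cap}(\psi_i)\le q^{d-1}\operatorname{cap}(\psi_i+\tau)$ by Lemma 2.5, and (3.3) follows.

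Otherwise $\tau=\beta$ and $\psi_i+\tau=\pi/2+u$ with $0<u<\beta$. Then (3.4) forces $i=3$ and $\operatorname{cap}(\pi/2+u)\le2/3$. By Lemma 2.5,

$$\tfrac13\le\operatorname{cap}(\pi/2-u)\le\tfrac12\cos^{d-1}u\le\tfrac12e^{-(d-1)u^2/2}.$$

Hence $(d-1)u^2\le2\log(3/2)<1$. Since $\sin\psi_3=\cos(\beta-u)\le q(1+Tu)$, we get

$$\mu(F_3)\le\tfrac12\sin^{d-1}\psi_3\le\tfrac12q^{d-1}e^{T\sqrt d}.$$

This proves (3.3).

The series $\sum1/i$ diverges, so we also need to know that small regions are shallow. The trace $F_i$ contains a cap of radius $\theta\le\psi_i$, given by (2.1) with $r=1$. For this cap,

$$\frac{\theta^2}2\ge1-\cos\theta=\frac{(1-h_i)(2-\lambda+\lambda h_i)}{2(1+\lambda h_i)}\ge\frac{1-h_i}2.$$

Disjointness and the ordering give $\mu(F_i)\le1/i$. The second inequality of Lemma 2.5 now yields

$$1-h_i\le\psi_i^2\le\frac{\pi^2}4\Big(\frac2i\Big)^{2/(d-1)}.$$

Finally,

$$\sum_{i\ge3}\frac1i\Big(\frac2i\Big)^{2/(d-1)}\le\int_2^\infty\Big(\frac2x\Big)^{2/(d-1)}\frac{dx}x=\frac{d-1}2.$$

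The sum in the statement is therefore at most $(\pi^2/4)\,d^2e^{T\sqrt d}q^{d-1}$. Since $q\ge\sqrt3/2$ and $\pi^2/(2\sqrt3)<3$, this is at most $R_d(\lambda)$. □

In high dimension, a modest enlargement of a set either multiplies its measure by an exponential factor or makes it cover most of the sphere. Curvature prevents three enlarged traces from overlapping, so only two traces can have been large to begin with.

### 3.2 The worst-case probability of misclassification

**Theorem 3.4.** *Let $d\ge3$ and $0<\delta<\sigma$.*

*(a) If $0\le\lambda\le\lambda_c$, then*

$$2\Psi_d(\sigma,\delta,\lambda)\ \le\ W_d(\sigma,\delta,\lambda)\ \le\ 2\Psi_d(\sigma,\delta,\lambda)+R_d(\lambda\sigma).$$

*Moreover, $2\Psi_d(\sigma,\delta,\lambda)\le(1-\delta_\lambda^2/\sigma^2)^{d/2}$.*

*(b) If $\lambda\ge\lambda_c$, then*

$$W_d(\sigma,\delta,\lambda)\ge1-\frac{2\delta\sigma}{(\sigma^2-\delta^2)\sqrt d}.$$

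*Proof.* We begin with the upper bound in (a). It is continuous in $\lambda$ and $\sigma$, and admissibility persists when $\lambda$ increases. So we may assume $\lambda>0$. Shrinking the noise radius to $\sigma'\in(\delta,\sigma)$ changes any probability by at most $1-(\sigma'/\sigma)^d$. It is thus enough to prove the bound for $\sigma'$ and let $\sigma'\uparrow\sigma$. After rescaling $\sigma'$ to $1$, we are in the setting (3.1), with $X$ uniform in $B_1$.

By Lemma 3.1, $\mathbb P\{g(X)\le0\}\le\sum_i\mathbb P\{X\in E_i\}$. For $i\le2$, Lemma 2.3(c) and $h_i\ge\delta$ give $\mathbb P\{X\in E_i\}\le\Psi_d$. For $i\ge3$, Lemma 3.1 gives

$$\mathbb P\{X\in E_i\}\le(1-h_i^d)\,\mu(F_i)\le d(1-h_i)\,\mu(F_i).$$

Proposition 3.3 completes the upper bound.

For the lower bound, return to the original parameters and consider the *lens classifier*

$$g(x)=b_\lambda(\delta,|x|)^2-x_1^2,\tag{3.5}$$

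regarded as a polynomial on $\mathbb R^d$. Since $\lambda\le\lambda_c$, we have $b_\lambda(\delta,|x|)>0$ on $B_\sigma$. So $\Sigma\cap B_\sigma$ consists of two disjoint pieces of spheres of radius $1/\lambda$, or of hyperplanes, each at distance $\delta$ from $0$. This classifier is admissible and misclassifies with probability exactly $2\Psi_d$.

The set defining $\Psi_d$ lies in $B_\sigma\cap\{x_1\ge\delta_\lambda\}$. This is contained in half of the ball with centre $(\delta_\lambda,0,\dots,0)$ and radius $\sqrt{\sigma^2-\delta_\lambda^2}$, which gives the last claim of (a).

For (b), let $\sigma=1$ and use the lens with curvature $\lambda_c$. In this case $b_{\lambda_c}(\delta,r)=\delta(1-r^2)/(1-\delta^2)$. The variable $X_1/|X|$ is independent of $|X|$, and its density is at most $\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\le\sqrt{d/(2\pi)}$. Hence

$$\mathbb P\{g(X)>0\}\le\sqrt{\frac{2d}\pi}\,\frac\delta{1-\delta^2}\,\mathbb E\Big[\frac1{|X|}-|X|\Big]=\sqrt{\frac{2d}\pi}\,\frac{\delta}{1-\delta^2}\,\frac{2d}{d^2-1}\le\frac{2\delta}{(1-\delta^2)\sqrt d}.\qquad\square$$

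**Corollary 3.5.**

*(a) Fix $0<\delta<\sigma$ and $\lambda$. As $d\to\infty$, $W_d$ tends to $0$ exponentially fast if $\lambda<\lambda_c$, and tends to $1$ if $\lambda\ge\lambda_c$.*

*(b) Fix $u>0$ and $v\ge0$, and let $\Phi$ be the standard normal distribution function. Then*

$$\lim_{d\to\infty}W_d\Big(\sigma,\frac{u\sigma}{\sqrt d},\frac v{\sigma\sqrt d}\Big)=\min\{1,\,2\Phi(v/2-u)\}.$$

*(c) There are absolute constants $C,c>0$ such that, whenever $\delta\le\sigma/4$ and $0\le\lambda\le\lambda_c$,*

$$1\le\frac{W_d(\sigma,\delta,\lambda)}{2\Psi_d(\sigma,\delta,\lambda)}\le1+Ce^{-cd}.$$

*Proof.* Take $\sigma=1$. Part (a) is immediate from Theorem 3.4.

In (b), if $v\ge2u$ then $\lambda\ge\lambda_c$ and Theorem 3.4(b) applies. If $v<2u$, then $\lambda<\lambda_c$ for large $d$, and $R_d(\lambda)\to0$. Also $\sqrt d\,X_1$ converges in law to a standard normal variable, while $\sqrt d\,b_\lambda(\delta,|X|)\to u-v/2$ in probability. So $\Psi_d\to\Phi(v/2-u)$.

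For (c), first suppose only that $\delta\le1/2$. The event $|X|\ge1-1/d$ has probability at least $1-1/e$, and on it $b_\lambda(\delta,|X|)/|X|\le\delta_\lambda+4/d$. For $d\ge16$, the third inequality of Lemma 2.5 gives

$$\Psi_d\ge c_1d^{-1}(1-\delta_\lambda^2)^{d/2},\tag{3.6}$$

with $c_1>0$ absolute.

If $\delta\le1/4$, then $\delta_\lambda\le b_\lambda(1/4,1)\le1/4-15\lambda/32$. Therefore

$$\frac{\sqrt3}2T-\delta_\lambda\ge\frac{8-57\lambda+105\lambda^2}{32(1+7\lambda)}\ge10^{-3},$$

since the numerator exceeds $0.26$ and the denominator is at most $256$. It follows that

$$(1+T^2)^{-1}\le1-\tfrac34T^2\le(1-\delta_\lambda^2)(1-10^{-6}).$$

With (3.6), this shows that $R_d/\Psi_d$ decays exponentially, uniformly in $\delta$ and $\lambda$. The dimensions $d<16$ are absorbed in $C$, because $\Psi_d\ge\mathbb P\{X_1\ge1/4\}>0$. □

In the worst case, then, curvature shortens the margin from $\delta$ to $\delta_\lambda$. For $\lambda\delta<1$, the noise radius that can be guaranteed safe in high dimension ends exactly at $\sqrt{2\delta/\lambda-\delta^2}$, where this shortened margin vanishes.

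### 3.3 Random noise followed by an attack

Theorem 3.5 of [13] bounds the probability of landing within $\varepsilon$ of the boundary, again in terms of the area. We consider the larger set

$$V_\varepsilon=\{y:\ g(y')\le0\text{ for some }y'\text{ with }|y'-y|\le\varepsilon\},$$

on which an attack of size $\varepsilon$ succeeds. Write $\lambda'=\lambda/(1-\lambda\varepsilon)$ and $\Psi_d^\varepsilon=\Psi_d(\sigma,\delta-\varepsilon,\lambda')$. This corresponds to reducing the radius of the comparison ball by $\varepsilon$.

**Theorem 3.6.** *Let $0<\varepsilon<\delta<\sigma$ and $\rho=\sigma+\varepsilon$, and suppose that*

$$\lambda(\sigma^2+\delta^2-\varepsilon^2)\le2(\delta-\varepsilon).\tag{3.7}$$

*Then $\lambda\rho<1$, and every $(\delta,\lambda,\rho)$-admissible classifier satisfies*

$$\mathbb P\{X\in V_\varepsilon\}\le2\Psi_d^\varepsilon+\frac9{1-\lambda\rho}\Big(1+\frac\varepsilon\sigma\Big)^{2d}R_d(\lambda\rho).$$

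*For some such classifier, the left side is at least $2\Psi_d^\varepsilon$.*

*Proof.* We have $\sigma^2+\delta^2-\varepsilon^2-2(\delta-\varepsilon)\rho=(\rho-\delta)^2>0$, so $\lambda\rho<1$. Also

$$\lambda(\rho^2+\delta^2)=\lambda(\sigma^2+\delta^2-\varepsilon^2)+2\lambda\rho\varepsilon\le2\delta.$$

So the lens (3.5) is $(\delta,\lambda,\rho)$-admissible. Condition (3.7) says exactly that $\lambda'$ is at most the critical curvature for $(\sigma,\delta-\varepsilon)$. For the lens, $V_\varepsilon$ therefore contains the two disjoint sets $\{x\in B_\sigma:\pm x_1\ge b_{\lambda'}(\delta-\varepsilon,|x|)\}$. This gives the last claim.

For the upper bound, we again take $\lambda>0$, shrink $\sigma$ slightly and rescale. We may then assume (3.1), (3.7) and $\sigma+\varepsilon=1$. By Lemma 3.1, every point of $V_\varepsilon\cap B_\sigma$ is within $\varepsilon$ of some $E_i$. It then lies outside the open ball of radius $1/\lambda-\varepsilon$ concentric with $D^-(z_i)$. So the indices $i\le2$ contribute at most $2\Psi_d^\varepsilon$.

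Let $i\ge3$ and $w_i=d(1-h_i)\mu(F_i)\operatorname{vol}B_1$. By Lemma 3.1, $\operatorname{vol}(E_i\cap B_\sigma)\le w_i$. A point of $B_\sigma\setminus E_i$ at distance $t\le\varepsilon$ from $E_i$ has the form $x-tn(x)$, with $x\in M_i\cap B_1$ and $t>h_i-\sigma$. The normal map has Jacobian at most $(1+\lambda\varepsilon)^{d-1}$. These points thus have volume at most

$$\min\{\varepsilon,1-h_i\}\,(1+\lambda\varepsilon)^{d-1}\operatorname{area}(M_i\cap B_1).\tag{3.8}$$

The radial projection $M_i\cap B_1\to F_i$ is injective. By Lemma 2.3(b), its Jacobian $\langle x,n\rangle/|x|^d$ is at least $\nu_i=h_i-\lambda(1-h_i^2)/2$. Hence

$$\operatorname{area}(M_i\cap B_1)\le d\,\mu(F_i)\operatorname{vol}B_1/\nu_i.$$

If $h_i\ge1/2$, then $\nu_i\ge1/8$. In all cases, (3.7) gives

$$\nu_i\ge\delta-\lambda\big((\sigma+\varepsilon)^2-\delta^2\big)/2\ge\varepsilon(1-\lambda\sigma)+\lambda(\delta^2-\varepsilon^2)\ge\varepsilon(1-\lambda).$$

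Using the first estimate for $h_i\ge1/2$ and the second otherwise, we get $\min\{\varepsilon,1-h_i\}/\nu_i\le8(1-h_i)/(1-\lambda)$. So (3.8) is at most $8(1+\varepsilon/\sigma)^dw_i/(1-\lambda)$. Now add $w_i$, divide by $\operatorname{vol}B_\sigma=(1+\varepsilon/\sigma)^{-d}\operatorname{vol}B_1$, and sum using Proposition 3.3. □

The error is exponentially small when $\lambda\rho$ stays away from $1$ and $\varepsilon=o(\sigma)$. If the curvature is small on a larger ball, the error disappears in every dimension. The proof is a local form of Lagunov's three-ball argument [9].

**Theorem 3.7.** *Let $0\le\varepsilon<\delta<\sigma$, $\rho=\sigma+\varepsilon$ and $0<7\lambda\rho\le1$. Let $g$ be $(\delta,\lambda,3\rho)$-admissible. There are open balls $D_1,D_2\supset B_\delta$ of radius $1/\lambda$ such that $g>0$ on $B_\rho\cap D_1\cap D_2$. In particular,*

$$\mathbb P\{X\in V_\varepsilon\}\le2\Psi_d^\varepsilon.$$

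*Proof.* Take the sheets in $B_{3\rho}$ and the visible regions $E_i$ in $B_\rho$. In (2.1), we have $\theta>\pi/3$ exactly when

$$G(h,r):=r-2h-\lambda(r^2-rh+h^2)>0.$$

The function $G(h,3\rho)$ is strictly decreasing in $h\ge0$, and $G(\rho,3\rho)=\rho-7\lambda\rho^2\ge0$. Since $h_i<\rho$, for $r$ slightly below $3\rho$ every $E_i$ contains a cap of $\partial B_r$ with radius greater than $\pi/3$. Three such caps cannot be disjoint, because three unit vectors cannot have all pairwise inner products below $-1/2$.

So there are at most two visible regions. Set $D_i=D^-(z_i)$, using $B_{1/\lambda}$ for a missing index. The convex set $B_\rho\cap D_1\cap D_2$ contains $0$ and misses $\Sigma$, so $g>0$ on it. If $X\in V_\varepsilon$, then $X$ lies outside one of the two concentric balls of radius $1/\lambda-\varepsilon$. Each of these events has probability at most $\Psi_d^\varepsilon$. □

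The first conclusion is deterministic, so it can be used with any noise distribution.

### 3.4 When the area is known

If the area is available, the exponential factor in (1.1) can still be removed.

**Proposition 3.8.** *Let $0<\delta<\sigma$ and $0\le\lambda\le\lambda_c$, and let $g$ be $(\delta,\lambda,\sigma)$-admissible. Then, with $1/0=\infty$,*

$$\mathbb P\{g(X)\le0\}\le\frac{\operatorname{area}(\Sigma\cap B_\sigma)}{\operatorname{vol}B_\sigma}\,\min\Big\{\sigma-\delta,\ \frac{\sigma^2}{d\,\delta_\lambda}\Big\}.$$

*Proof.* Reduce to (3.1) with $\sigma=1$, as before. By Lemma 3.1, it suffices to bound the volume of $K=E_i\cap B_1$ in terms of $A_i=\operatorname{area}(M_i\cap B_1)$. On $K$ we have $\langle y,e_i\rangle\ge\delta_\lambda>0$.

Let $y'$ be the projection of $y\in K$ onto $e_i^\perp$. Then $y'\in D^-(z_i)$, so $[y',y]$ meets $M_i\cap B_1$. The projection of $K$ therefore has area at most $A_i$. The fibre over $y'$ lies above $D^-(z_i)$ and inside $B_1$. With $a=1/\lambda>1$, its length is at most

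$$\sqrt{1-|y'|^2}-\sqrt{a^2-|y'|^2}+a-h_i\le1-h_i.$$

Thus $\operatorname{vol}K\le(1-\delta)A_i$.

Next take the conformal field $Y(x)=\langle x,e_i\rangle x-\frac12(1+|x|^2)e_i$, familiar from capillary problems [14]. It is tangent to $S$, has $|Y|\le1$ on $B_1$, and satisfies $\operatorname{div}Y=d\langle x,e_i\rangle$. The sheet meets $S$ transversally by Lemma 2.3(b). The divergence theorem gives $d\,\delta_\lambda\operatorname{vol}K\le A_i$. □

By Bernoulli's inequality, the second factor of (1.1) is at least $\sigma-\delta$. So Proposition 3.8 is never worse than (1.1) in its range.

## 4 Examples

### 4.1 The lens

Take the classifier (3.5) with $\delta=u\sigma/\sqrt d$ and $\lambda=v/(\sigma\sqrt d)$, where $0<v<2u$. Its probability of misclassification and the upper bound of Theorem 3.4 both converge to $2\Phi(v/2-u)<1$.

Each of its sheets projects onto a disc of radius $\sqrt{\sigma^2-\delta_\lambda^2}$, so the first factor of (1.1) is at least a constant times $\sqrt d/\sigma$. The second is at least a constant times $\sigma e^{v\sqrt d}/\sqrt d$. The bound (1.1) thus diverges at least as fast as $e^{v\sqrt d}$. The theorem of [4] does not apply, because the two opposite closest points force $\kappa\ge1/\delta$.

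### 4.2 Three flat sheets

Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$, and let $g(x)=\sigma/2-\max_j\langle x,e_j\rangle$. Inside $B_\sigma$ the boundary consists of three disjoint flat discs. Hence $W_d(\sigma,\sigma/2,0)\ge3\Psi_d$, and Corollary 3.5(c) does not extend to $\delta=\sigma/2$.

By (3.6) and Theorem 3.4, for these parameters and $d\ge16$,

$$c_1d^{-1}(3/4)^{d/2}\le W_d-2\Psi_d\le R_d(0)=3d^2e^{\sqrt{d/3}}\,(3/4)^{d/2}.$$

So the error term of Theorem 3.4 cannot be dropped, and the exponential rate of $R_d(0)$ is optimal.

## 5 Conclusions

A pointwise curvature bound inside the noise ball is enough to control the probability of misclassification, with no knowledge of the area of the boundary or the separation of its sheets. In high dimension, robustness is guaranteed precisely when $\lambda<2\delta/(\sigma^2+\delta^2)$. In that range, a lens bounded by two spheres is the worst classifier up to an exponentially small additive error. For $\delta\le\sigma/4$ the relative error is also exponentially small.

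Two questions remain. Our error term is informative only when $(1-\lambda\sigma)^2d$ is large compared with $\log d$, and we do not know its optimal rate for $\lambda>0$. Also, for large $\delta/\sigma$ many sheets can contribute comparable, exponentially small amounts, and we have not determined the exact decay rate of $W_d$ there. Already for $\lambda=0$, this is a packing problem for spherical caps.
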